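# Fixation probabilities for the Birth–death Moran process on weighted networks: graph shapes and pay-off orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Souza, Ferreira and Neves showed that in the well-mixed Moran process with two strategies the fixation probability, as a function of the initial frequency, has at most one inflection point and crosses the neutral line at most once. We study how much of this survives on weighted undirected networks, with Birth–death updating, averaged pay-offs and uniformly placed mutants. Fix a game with four distinct positive pay-offs and a positive intensity of selection. For 22 of the 24 orderings of the pay-offs, we determine exactly which continuous functions can be approximated by the fixation probabilities of large networks. There are six classes, and the class depends on the ordering alone. For 12 orderings, including the prisoner's dilemma and all hawk–dove games, every continuous $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$ can be approximated. For the last two orderings we give a partial description and prove that the ordering does not determine the answer.

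## 1 Introduction

The frequency-dependent Moran process [1, 2] describes two types, A and B, competing in a population of fixed size $N$, with fitnesses given by a $2\times2$ game. One type eventually takes over. Let $\pi_i$ be the probability that A does so when it starts with $i$ individuals. Under neutral evolution, $\pi_i=i/N$.

Taylor et al. [2] classified this process by four signs and showed that only 8 of the 16 resulting scenarios occur. Souza, Ferreira and Neves [3] proved that the scenario fixes the shape of the whole graph of $\pi_i$. This graph is increasing, has at most one inflection point, and crosses the neutral line at most once. They also showed that, generically, only 5 scenarios remain for large $N$.

Their population is well mixed. The same process can be run on a weighted network [4, 5], and we ask which restrictions on the shape are then still imposed by the game. Fixation from arbitrary initial configurations on networks is understood to first order in the intensity of selection [6, 7]. Beyond first order there are results for special networks such as the star [8, 9].

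The closest work to ours is that of Chalub and Souza [10, 11]. They reproduce arbitrary fixation patterns with a well-mixed Wright–Fisher process, by choosing the fitness function or a game with many players. Here the two-player game is given, and only the network may be chosen.

Our main result, Theorem 1, finds all attainable continuous shapes for 22 of the 24 strict orderings of positive pay-offs. It concerns Birth–death updating with averaged pay-offs, uniformly placed mutants and arbitrary edge weights. For half of the orderings there is no restriction at all. For instance, for the games in Figures 2 and 3 of [3], there are networks on which A fixates with probability above $0.99$ from frequency $0.1$, and below $0.01$ from frequency $0.9$. Theorem 2 treats the other two orderings, where the classification remains incomplete and cannot depend on the ordering alone.

The construction lets one part of the network measure the initial frequency and control selection in another part. Several ideas behind it are older.

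- Ibsen-Jensen, Chatterjee and Nowak [12] used evolutionary processes on graphs to perform computations, in order to prove hardness results.
- Separate interaction and replacement graphs appear in [13], and widely separated edge weights in [14].
- Amplifying a small bias by iteration goes back to Moore and Shannon [15] and Valiant [16].
- The restrictions we find were suggested by Post's classes of Boolean functions [17].

Section 2 defines the model. Section 3 derives the restrictions and states the classification. Section 4 reduces its converse part to a problem about random circuits, which Section 5 solves. Section 6 deals with the two remaining orderings, and Section 7 lists open questions. The more technical proofs are in Appendix A.

## 2 Background on the Moran process on networks and notation

The pay-off matrix is
$$\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad a,b,c,d>0 .$$
An intensity of selection $w\in(0,1]$ replaces each entry $e$ by $1-w+we$. This preserves positivity and order, so we absorb $w$ into the pay-offs. Write $1$ for A and $0$ for B, and put
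$$M(1,p)=F(p)=ap+b(1-p),\qquad M(0,p)=G(p)=cp+d(1-p).$$
Let $M_{\min}$ and $M_{\max}$ be the smallest and largest pay-offs.

A *network* is a connected undirected graph on $N$ vertices, without loops, with weights $\omega_{uv}=\omega_{vu}\ge0$. Set $P_{uv}=\omega_{uv}/\sum_s\omega_{us}$. In the configuration $\xi\in\{0,1\}^N$, vertex $u$ has fitness $M(\xi_u,p_u(\xi))$, where $p_u(\xi)=\sum_vP_{uv}\xi_v$.

At each step a vertex $u$ is chosen with probability proportional to its fitness, and gives its type to $v$ with probability $P_{uv}$. For fixation probabilities it is equivalent to let $u$ convert $v$ at rate $P_{uv}M(\xi_u,p_u(\xi))$.

Let $\varphi(\xi)$ be the probability that A fixates from $\xi$. Let $\pi_i$ be the average of $\varphi$ over configurations with $i$ individuals of type A, and put $\rho_A=\pi_1$ and $\rho_B=1-\pi_{N-1}$. The complete graph with equal weights gives the quantities studied in [2, 3]. We write $E_x$ for expectation when the initial types are independent, each being A with probability $x$.

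A *shape* is a continuous function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. It is *attainable* for a game if, for every $\varepsilon>0$ and all sufficiently large $N$, some network on $N$ vertices has
$$\max_i|\pi_i-f(i/N)|<\varepsilon .$$
The attainable shapes form a closed set in the uniform norm.

Three conditions on the game will matter:

- **(M)** $a>b$ and $d>c$;
- **(A)** $\min(a,b)>\max(c,d)$;
- **(B)** $\max(a,b)<\min(c,d)$.

Exchanging the names of the types replaces $(a,b,c,d)$ by $(d,c,b,a)$, and $f(x)$ by $1-f(1-x)$. We call this *duality*. It preserves (M) and exchanges (A) with (B).

## 3 Graph shapes

We begin with restrictions that hold on every network.

**Proposition 1.**

1. Under (M), $\varphi$ is nondecreasing in each coordinate, and $\pi_i$ is nondecreasing in $i$.
2. Under (A), $\pi_i\ge i/N$.
3. Under (A) and (M), $(1-\pi_i)/(1-i/N)$ is nonincreasing for $0\le i<N$.
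4. If $a>d>b>c$, then $\pi_i+\pi_{N-i}\ge1$ for all $i$, and $\pi_i\ge i/N$ for $i\ge N/2$.

**Proof.** We use a standard type of coupling [18]. At each step choose $u$ uniformly, choose $v$ and $s$ independently with law $P_{u\,\cdot}$, and choose $t$ uniformly in $(0,M_{\max})$. Replace $\xi_v$ by $\xi_u$ if $M(\xi_u,\xi_s)\ge t$. Up to idle steps, this is the Moran process. Use the same choices for all initial configurations, and let $H(\xi)$ be the type that fixates from $\xi$.

1. Under (M), $F$ increases and $G$ decreases. The new value of $\xi_v$ is then nondecreasing in $(\xi_v,\xi_u,\xi_s)$. Hence $H$ is nondecreasing.

2. Take $t_0$ strictly between $\max(c,d)$ and $\min(a,b)$. Compare with the neutral process that copies exactly when $t\le t_0$. In the original process, an A is always copied when $t\le t_0$, and a B is never copied when $t>t_0$. So the original process stays above the neutral one. In the neutral process, all vertices eventually descend from one vertex $u_0$, which depends only on the random choices. Thus $H(\xi)\ge\xi_{u_0}$.

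3. For $\xi$ uniform with $i$ ones, the last inequality gives
$$1-\pi_i=(1-i/N)\,\Pr(H(\xi)=0\mid\xi_{u_0}=0).$$
The last factor is nonincreasing in $i$, because $H$ is nondecreasing.

4. We claim that two configurations with disjoint sets of B's keep this property. This is clear if both copy or neither does. If only $\xi$ copies and $\xi'$ does not, a violation requires $\xi_u=0$. Then $\xi'_u=1$ and $G(\xi_s)\ge t>F(\xi'_s)$. For this ordering that forces $\xi_s=\xi'_s=0$, which is excluded.

   Hence the B-sets of the configurations with $H=0$ intersect pairwise. This gives the first inequality. By the Erdős–Ko–Rado theorem [19], an intersecting family contains at most a fraction $j/N$ of the $j$-subsets of an $N$-set when $j\le N/2$. This gives the second. ∎

Outside the ordering in part 4 and its dual, there are no further restrictions on the shape.

**Theorem 1.** Let $a,b,c,d$ be positive and distinct, and suppose that their ordering is neither $a>d>b>c$ nor $d>a>c>b$. A shape $f$ is attainable if and only if it satisfies the condition in the following table.

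| Game | Orderings | Condition on $f$ |
|---|---|---|
| none of (M), (A), (B) | 12 | none |
| $a>d>c>b$ or $d>a>b>c$ | 2 | $f$ is nondecreasing |
| (A) but not (M) | 3 | $f(x)\ge x$ |
| (B) but not (M) | 3 | $f(x)\le x$ |
| (A) and (M), i.e. $a>b>d>c$ | 1 | $(1-f(x))/(1-x)$ is nonincreasing on $[0,1)$ |
| (B) and (M), i.e. $d>c>a>b$ | 1 | $f(x)/x$ is nondecreasing on $(0,1]$ |

Necessity follows from Proposition 1 and duality. Sufficiency is proved in Section 5.

The first row contains all hawk–dove games ($b>d$ and $c>a$), the prisoner's dilemma $c>a>d>b$, and the stag hunt $a>c>d>b$. It also contains the harmony game $a>c>b>d$, in which A strictly dominates B.

## 4 Prescribing a shape: reduction of the problem

In a network, a vertex plays with the same neighbours that it replaces. We first separate these two roles.

A *system* $S$ consists of a finite set $V$, rates $q_{uv}\ge0$ for $u\neq v$, and *views* $p_u:\{0,1\}^V\to[0,1]$. Vertex $u$ converts $v$ at rate $q_{uv}M(\xi_u,p_u(\xi))$. If $p_u(\xi)=\xi_s$, we say that $u$ *watches* $s$. The pair $(u,v)$ is an *arc* if $q_{uv}>0$.

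We always require that all vertices can be reached along arcs from some one vertex. Fixation is then certain. The fixation probability $\varphi_S$ is the unique harmonic function with values $0$ and $1$ at the two constant configurations. It therefore depends continuously on the rates, views and pay-offs. Put $f_S(x)=E_x\varphi_S$.

A system is a *Moran system* if $q$ is a stochastic matrix and $p_u(\xi)=\sum_vq_{uv}\xi_v$. It is *layered* if there are integer levels $\ell(u)$ and masses $\mu_u>0$ such that no arc goes to a lower level, and $\mu_uq_{uv}=\mu_vq_{vu}$ whenever $\ell(u)=\ell(v)$.

**Lemma 1.** If $S$ is a layered Moran system, then $\varphi_S$ is a limit of the functions $\varphi$ of networks on the same vertex set.

**Proof.** For each arc $(u,v)$ set $\omega_{uv}=\omega_{vu}=t^{\ell(u)}\mu_uq_{uv}$. This is consistent, because opposite arcs occur only within a level. The ratio $\omega_{uv}/(t^{\ell(u)}\mu_u)$ equals $q_{uv}$ if $\ell(v)\ge\ell(u)$. Otherwise it is $O(1/t)$, and $q_{uv}=0$. So $P\to q$ as $t\to\infty$, and continuity applies. ∎

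Next we describe views that can be simulated. A *gate* has two input bits $u,v$, called senders, two input bits $u',v'$, which the respective senders watch, and a parameter $\lambda>0$. It returns $u$ with probability
$$\frac{\lambda M(u,u')}{\lambda M(u,u')+M(v,v')},\tag{1}$$
and returns $v$ otherwise.

A *circuit* with input $\xi$ is a finite sequence of gates with independent randomness. Each gate is fed by coordinates of $\xi$ or by outputs of earlier gates, with repetitions allowed. One coordinate or gate is designated as the output. The *response* of the circuit is the probability that the output is $1$, as a function of $\xi$.

A *signal* is a pointwise limit of responses. Signals are closed under limits. They are also closed under substitution, that is, under feeding a signal with independent bits whose probabilities are signals.

**Proposition 2.** Let the pay-offs be positive, and let $S$ be a layered system on $V$ whose views are convex combinations of signals. For every $\varepsilon>0$ and all large $N$, there is a layered Moran system $S'$ on $N$ vertices containing $V$, with no arc entering $V$ from outside, such that
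$$|\varphi_{S'}(\xi)-\varphi_S(\xi|_V)|<\varepsilon\quad\text{for all }\xi .$$

The proof is in A.1.

**Corollary 1.** For such a system $S$, the shape $f_S$ is attainable.

**Proof.** Apply Proposition 2 and Lemma 1. If $i$ individuals of type A are placed uniformly, the law of $\xi|_V$ is within $|V|^2/N$ in total variation of the product law with density $i/N$. ∎

It remains to find enough signals. A *duel* is a gate whose senders are left as free inputs. Each of its watched bits is either one of the senders, or is drawn independently with a probability that is a signal of $\xi$. Let $\theta(\xi)\in(0,1)$ be the probability that the duel returns $1$, averaged over the two cases $(u,v)=(1,0)$ and $(0,1)$.

If the senders are independent and equal $1$ with probability $y$, the duel returns $1$ with probability
$$T_\theta(y)=y+(2\theta-1)\,y(1-y).\tag{2}$$
A binary tree of independent duels therefore shows that, if $y(\xi)$ is a signal, so is the $L$-fold iterate $T^L_{\theta(\xi)}(y(\xi))$. The map (2) is increasing in $y$ and nondecreasing in $\theta$. For $0<y<1$, its iterates tend to $1$ if $\theta>1/2$, and to $0$ if $\theta<1/2$.

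**Lemma 2.**

1. If $a>d$ or $b>c$, then OR is a signal. If $a<d$ or $b<c$, then AND is a signal.
2. If $b>c>a>d$ or $c>b>d>a$, then both are signals.
3. If $a>c$ and $d>b$, then the majority of three bits is a signal.

**Proof.** Let $y$ be the response of any gate with senders $\xi_1,\xi_2$. It equals their common value when they agree, and lies in $(0,1)$ otherwise. We iterate duels with $\lambda=1$, starting from $y$.

Senders that watch themselves give $\theta=a/(a+d)$. Senders that watch each other give $\theta=b/(b+c)$. This proves part 1.

If both senders watch a bit $s$, then $\theta=a/(a+c)$ for $s=1$ and $\theta=b/(b+d)$ for $s=0$. Taking $s=\xi_3$ proves part 3. If $b>c>a>d$, taking $s=\mathrm{OR}(\xi_1,\xi_2)$ gives AND. The other case of part 2 is dual. ∎

Call $p$ a *signal with constants* if $p(\xi)=\tilde p(\xi,0,1)$ for some signal $\tilde p$ with two extra inputs.

**Lemma 3.** Let the pay-offs be distinct. Every nondecreasing function $p:\{0,1\}^n\to[0,1]$ is a signal with constants. If (M) fails, every function $p:\{0,1\}^n\to[0,1]$ is one.

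The proof is in A.2. A population has no vertices of permanently fixed type, so the two constants must be extracted from the configuration. This is the purpose of Lemma 2.

## 5 The twenty-two regular orderings

**Proof of sufficiency in Theorem 1.** By duality, assume that (B) fails. We distinguish *Case I*, where (A) also fails, from *Case II*, where (A) holds. Let $f$ satisfy the condition in the table, and let $0<\varepsilon<1/2$. By Corollary 1, it suffices to construct a layered system whose views are signals and for which $|f_S-f|\le5\varepsilon$.

Choose $\sigma\in(0,\varepsilon)$ such that $f\le\varepsilon$ on $[0,\sigma]$ and $f\ge1-\varepsilon$ on $[1-\sigma,1]$. In Case I let $g=f$. In Case II let $g(x)=(f(x)-x)/(1-x)$ on $[0,1-\sigma]$, continued as a constant to $[0,1]$. Then, in Case II,
$$|x+(1-x)g(x)-f(x)|\le\varepsilon .\tag{3}$$
In both cases $g$ is continuous, takes values in $[0,1]$, and is nondecreasing if (M) holds. Let $g_\varepsilon$ be $g$ truncated to $[\varepsilon,1-\varepsilon]$.

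*Settings.* For $z\in[0,1]$, define
$$F^*(z)=(1-z)\min(a,b)+z\max(a,b),$$
$$G^*(z)=(1-z)\max(c,d)+z\min(c,d).$$
A vertex has *setting* $z$ if its fitness is $F^*(z)$ when it is A, and $G^*(z)$ when it is B. This is achieved by a view equal to $z$ or $1-z$, chosen according to the type of the vertex. Under (M), the view is $z$ for both types.

The ratio $R=F^*/G^*$ is strictly increasing, and $R(1)>1$. In Case I, $R(0)<1$. Fix $z_0<1$ with $R_0:=R(z_0)>1$, taking $z_0=0$ in Case II.

*The system.* There are three sets of vertices: a sample $X$ of size $n$, a set $C$ of size $m$, and a set $D$. In Case I, $|D|=m$. In Case II, $D$ is a single vertex $v_0$. The nonzero rates are:

- $1$ between distinct vertices of $C$, and between distinct vertices of $D$;
- $\delta\Lambda$ from each vertex of $C$ to each vertex of $D$, and $\delta$ in the opposite direction;
- $\delta'$ from each vertex of $C$ to each vertex of $X$.

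This system is layered: put $C\cup D$ on one level, with mass $1$ on $C$ and $\Lambda$ on $D$, and put $X$ above it.

Let $y$ be the fraction of A's in $X$. Vertices of $X$ watch themselves. We want the vertices of $D$ to have setting $0$, and those of $C$ to have a setting $z(y)\in[z_0,1]$. The function $z$ is chosen below, and it is nondecreasing under (M). By Lemma 3, the desired views are signals with constants.

We replace the constant $1$ by the OR of all bits of the system. We replace the constant $0$ by the AND of all bits in Case I, and by $\xi_{v_0}$ in Case II.

Lemma 2 shows that the resulting views are signals. In Case II this holds because $a>d$. In Case I, part 1 applies if $a-d$ and $b-c$ have opposite signs. Otherwise, up to duality, $a>d$ and $b>c$. The six such orderings are the four satisfying (A), the excluded ordering $a>d>b>c$, and $b>c>a>d$, which part 2 covers.

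Before fixation, the views are exactly the desired ones in Case I. In Case II they are the desired ones whenever $v_0$ is of type B.

*The outcome.* No arc enters $C\cup D$ from $X$, so the outcome is decided once $C\cup D$ is homogeneous. Let $\delta'\to0$, and then $\delta\to0$. With probability tending to $1$, the sample does not change before the decision. Also with probability tending to $1$, each of $C$ and $D$ becomes homogeneous before any conversion between them.

Let $e(x)$ be the probability that $C$, evolving in isolation, becomes all B. Let $\beta(x)$ be the probability that $D$ becomes all A. In $C$, every A has at least $R_0$ times the fitness of every B. In Case II this holds whatever the views are. If $j$ is the number of A's in $C$, then $R_0^{-j}$ is a supermartingale, so
$$e(x)\le(1-x+x/R_0)^m .\tag{4}$$
In the same way, $\beta(x)\le(x+(1-x)R(0))^m$ in Case I. In Case II, $\beta(x)=x$. In both cases the result in $D$ is independent of the sample.

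Suppose now that $C$ is all A and $D$ is all B, and write $z=z(y)$.

- Migrants of type A enter $D$ at rate $\delta\Lambda m|D|F^*(z)$. Each takes over $D$ with a probability $\rho>0$ that does not depend on $z$.
- Migrants of type B enter $C$ at rate $\delta m|D|G^*(0)$. Each takes over $C$ with probability $1/\sum_{k=0}^{m-1}R(z)^k$.

An attempt is interrupted by another migration with probability $O(\delta)$, and the expected number of attempts stays bounded. So the limiting odds that A wins are
$$\Omega(z)=\frac{\Lambda\rho}{G^*(0)}\,F^*(z)\sum_{k=0}^{m-1}R(z)^k .\tag{5}$$
This function is continuous and strictly increasing, and $\Omega(1)/\Omega(z_0)\to\infty$ as $m\to\infty$.

*The parameters.* Choose $m$ so large that

- $\Omega(1)/\Omega(z_0)\ge\varepsilon^{-2}$;
- $e(x)\le\varepsilon$ for $x\ge\sigma$;
- in Case I, $\beta(x)\le\varepsilon$ for $x\le1-\sigma$.

Choose $\Lambda$ so that $\Omega(z_0)=\varepsilon$, and define $z(y)\in[z_0,1]$ by
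$$\Omega(z(y))=\frac{g_\varepsilon(y)}{1-g_\varepsilon(y)} .$$
By Bernstein's approximation theorem, we can choose $n$ so that $|E_xg_\varepsilon(y)-g(x)|\le2\varepsilon$ for all $x$.

If $C$ and $D$ first settle on the same type, that type wins. If $C$ settles on A and $D$ on B, then A wins with limiting probability $g_\varepsilon(y)$. Put
$$\Phi(x)=\beta(x)+(1-\beta(x))\,E_xg_\varepsilon(y).$$
There are finitely many initial configurations. So for $\delta$ small, and then $\delta'$ small, we have for all $x$
$$\Phi(x)-e(x)-\varepsilon\le f_S(x)\le\Phi(x)+\varepsilon .\tag{6}$$

In Case I, $\Phi\ge f-2\varepsilon$ everywhere, and $\Phi\le f+3\varepsilon$ on $[0,1-\sigma]$. In Case II, $|\Phi-f|\le3\varepsilon$ by (3). Therefore $f_S\le f+5\varepsilon$ on $[0,1-\sigma]$, and $f_S\ge f-5\varepsilon$ on $[\sigma,1]$. On the remaining intervals, these inequalities follow from $0\le f_S\le1$ and the choice of $\sigma$. ∎

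The same tools apply to the scenarios of [2, 3]. These are given by the signs of $r_1-1$, $r_{N-1}-1$, $\rho_A-1/N$ and $\rho_B-1/N$. On a network, let $r_i$ be the ratio of the expected mean fitnesses of A and B when $i$ A's are placed uniformly. This ratio has the same value as in the well-mixed population.

**Corollary 2.** For all large $N$, each of the 16 scenarios occurs for some game on some network with $N$ vertices.

**Proof.** For large $N$, the first two signs are those of $b-d$ and $a-c$. The four kinds of game listed after Theorem 1 give all four combinations, and all fall under Case I with (M) failing.

For such a game, choose $r>1$ with $r,1/r\in[R(0),R(1)]$. Take three vertices with all rates equal to $1$. Choose their settings so that the relative fitness of A is $s_j\in\{r,1/r\}$ when $j$ of them are A, for $j=1,2$. As in Case I, the views can be taken to be signals.

In the system given by Proposition 2, a single mutant outside these three vertices cannot fixate. Hence $N\rho_A$ and $N\rho_B$ are within $3\varepsilon$ of
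$$\frac{3}{1+s_1^{-1}+(s_1s_2)^{-1}}\qquad\text{and}\qquad\frac{3}{1+s_2+s_1s_2},$$
respectively. The four choices of $(s_1,s_2)$ give all four pairs of strict inequalities with $1$. Lemma 1 preserves them. ∎

## 6 The remaining orderings

By duality it suffices to consider one of the two.

**Theorem 2.** Let $a>d>b>c>0$.

1. Every attainable shape is nondecreasing, satisfies $f(x)+f(1-x)\ge1$, and satisfies $f(x)\ge x$ on $[1/2,1]$.
2. Every nondecreasing shape with $f(1/2)=1$ is attainable.
3. The set of attainable shapes is not the same for all games with this ordering.

**Proof.** Part 1 follows from Proposition 1.

For part 2, OR and majority are signals by Lemma 2. Repeat Case I of Section 5, with $\sigma$ so small that also $f(1/2-\sigma)\ge1-\varepsilon$. Take $n=3^k$, and replace the constant $0$ by the depth-$k$ recursive majority of the sample.

The iterates of $x\mapsto3x^2-2x^3$ tend to $0$ uniformly on $[0,1/2-\sigma]$. So for large $k$ and $x$ in this interval, the recursive majority is $0$ with probability at least $1-\varepsilon$. On that event the views are the desired ones. Hence $|f_S-f|\le6\varepsilon$ on $[0,1/2-\sigma]$. Since $f_S$ is attainable, it is nondecreasing. Thus both $f$ and $f_S$ lie in $[1-7\varepsilon,1]$ on the rest of $[0,1]$.

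For part 3, put
$$Q_f(x)=\frac{f(x)}{1-f(x)}\cdot\frac{1-x}{x}.$$
We will find a shape $f_0$ that is attainable for no game with this ordering, but is a uniform limit of shapes attainable for such games. Since attainable sets are closed, this proves the claim.

*An obstruction.* Fix a game with $a>d>b>c$ and a network. The function $\psi(\xi)=1-\varphi(1-\xi)$ is nondecreasing, and it is the fixation probability for the dual game. Let $\kappa=\min(a/d,b/c)>1$. Passing from the dual game to the original one multiplies every A-fitness by at least $\kappa$, and divides every B-fitness by at least $\kappa$.

In the dual process, the upward and downward contributions to the drift of $\psi$ are equal. In the original process, the upward contribution is therefore at least $\kappa^2$ times the downward one.

Define $\gamma\in(0,1)$ by $(1+\gamma)/(1-\gamma)=\kappa^2$. On $[0,1]$, the function $z+\gamma z(1-z)$ has slope between $1-\gamma$ and $1+\gamma$. Its composition with $\psi$ is thus a submartingale for the original process, and
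$$\varphi\ge\psi+\gamma\,\psi(1-\psi).\tag{7}$$

Suppose that $f$ is attainable, that $f(x)+f(1-x)=1$ for all $x$, and that $0<f<1$ on $(0,1)$. Along approximating networks, both $E_x\varphi$ and $E_x\psi$ tend to $f(x)$. By (7), $E_x[\psi(1-\psi)]\to0$. Since $|\mathbf 1[\psi>1/2]-\psi|\le2\psi(1-\psi)$, the functions $h(x)=E_x\mathbf 1[\psi>1/2]$ also tend to $f(x)$.

The Moore–Shannon inequality [15] states that $x(1-x)h'\ge h(1-h)$ whenever $h(x)$ is the $E_x$-expectation of a nondecreasing Boolean function. So each $Q_h$ is nondecreasing, and hence so is $Q_f$.

*The shape $f_0$.* Consider the symmetric game $a=d=2$, $b=c=1$. Take a well-mixed population $C$ of size $m$, with internal rates $1$, in which each view is the average type of the other members. Add a vertex $v_0$ that watches itself. Use rate $\delta\Lambda$ from each vertex of $C$ to $v_0$, and rate $\delta$ in the opposite direction. This system $S$ satisfies the hypotheses of Corollary 1 for every game.

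As $\delta\to0$, the set $C$ first becomes homogeneous, of type A with some probability $h_m(x)$. If it then disagrees with $v_0$, its chance of winning does not depend on its type, by symmetry. The odds are proportional to $\Lambda$, as in (5), so we can make this chance $1/2$. Then $f_S(x)\to(x+h_m(x))/2$.

By [3, Theorem 4], the well-mixed fixation probability for this game tends to $0$ from any fixed rational frequency below $1/2$. Together with monotonicity, this gives $h_m(1/5)\to0$ and $h_m(2/5)\to0$ as $m\to\infty$ through multiples of $20$. In the limit, $Q_{f_S}(1/5)=4/9$ and $Q_{f_S}(2/5)=3/8$.

Fix $m$ and $\delta$ such that $f_0=f_S$ has $Q_{f_0}(1/5)>Q_{f_0}(2/5)$. By symmetry, $f_0(x)+f_0(1-x)=1$. The obstruction shows that $f_0$ is not attainable for any game with $a>d>b>c$.

Now let games with this ordering tend to the symmetric game, keeping $S$ fixed. The corresponding shapes $f_S$ are attainable by Corollary 1, and they converge uniformly to $f_0$. ∎

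We can now say which of the two bounds of [3] extend to networks.

**Corollary 3.** Fix a game with distinct positive pay-offs. The number of sign changes of $\pi_{i+1}-2\pi_i+\pi_{i-1}$ is unbounded over networks. The number of sign changes of $\pi_i-i/N$ is always zero if (A) or (B) holds, and is unbounded otherwise.

**Proof.** By duality, exclude (B) and $d>a>c>b$. Suppose first that (A) fails. By Theorems 1 and 2, every nondecreasing shape with $f(1/2)=1$ is attainable. Such a shape can cross the diagonal any finite number of times. Many crossings force many sign changes of the second difference.

Under (A), there are no crossings, by Proposition 1. Take $f(x)=1-(1-x)k(x)$, where $k$ is positive, continuous and nonincreasing, with $k(0)=1$. This shape is attainable. Let $k$ have slopes $0$ and $-4$ alternately on many short intervals in $[0,1/2]$. On these intervals $f'$ is alternately at most $1$ and at least $2$. The increments of any sufficiently close $\pi_i$ must then rise and fall many times. ∎

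## 7 Conclusions and outlook

The bound of [3] on inflection points extends to weighted networks for no game with distinct positive pay-offs. The bound on crossings extends only when every pay-off of one type exceeds every pay-off of the other. For 22 orderings, the attainable shapes are determined by conditions (M), (A) and (B). In particular, they do not depend on the intensity of selection, although the networks that realize them do.

We have not found the exact set of attainable shapes for the two orderings of Section 6, nor treated games with ties. Our networks use weights of very different sizes, and we have no useful bound on their number of vertices. It would be interesting to classify the shapes on unweighted networks, and under death–Birth updating. The constructions here do not cover either case.

## Appendix A Proofs

### A.1 Proof of Proposition 2

We need a separation of time scales of a standard kind; compare [20].

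**Lemma 4.** Let $q$ be the rates of a system on $V$. For small $\delta>0$, let $S_\delta$ be a system on $V\cup W$ in which all arcs ending in $V$ start in $V$ and have rates $\delta q_{uv}$. Suppose that the other rates and all views converge as $\delta\to0$, and that in the limit every vertex of $W$ can be reached from $V$.

Then, for each frozen $\xi\in\{0,1\}^V$, the limiting process on $W$ has a unique stationary law $\nu_\xi$. Moreover, $\varphi_{S_\delta}(\xi,\zeta)\to\varphi_{\bar S}(\xi)$ for every $\zeta\in\{0,1\}^W$. Here $\bar S$ is the system on $V$ with rates $q$ whose views are the $\nu_\xi$-averages of the limiting views.

**Proof.** Copying along a spanning forest rooted in $V$ leads from every $\zeta$ to one configuration that depends only on $\xi$. So the limiting process on $W$ has a single closed class, and $\nu_\xi$ is unique.

Write the generator of $S_\delta$ as $\mathcal A_\delta+\delta\mathcal B_\delta$, where $\mathcal A_\delta$ changes only $W$ and $\mathcal B_\delta$ changes only $V$. Then
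$$(\mathcal A_\delta+\delta\mathcal B_\delta)\varphi_{S_\delta}=0 .$$
Let $h$ be a subsequential limit of $\varphi_{S_\delta}$. It satisfies $\mathcal A_0h=0$, so it depends only on $\xi$.

For fixed $\xi$, let $\nu_\xi^\delta$ be a stationary law of $\mathcal A_\delta$. By uniqueness, $\nu^\delta_\xi\to\nu_\xi$. Averaging the displayed equation gives $\nu_\xi^\delta(\mathcal B_\delta\varphi_{S_\delta})=0$, and in the limit $\nu_\xi(\mathcal B_0h)=0$. Fitness is affine in the view, so this says that $h$ is harmonic for $\bar S$.

Finally, a homogeneous $V$ never changes, so $h$ has the correct boundary values. Hence $h=\varphi_{\bar S}$. ∎

We now prove the proposition. By continuity, we may assume that the views are convex combinations of responses. We use induction on the total number of gates, counting each occurrence of a circuit separately.

*No gates.* Here $p_v(\xi)=\sum_uI_{vu}\xi_u$ for a stochastic matrix $I$. For each $v\in V$, add $K\ge2$ copies $v^1,\dots,v^K$ and one display vertex $v^*$. Add also a set $Z$ with $|Z|\ge2$. For small $\delta$, define a Moran system by the following nonzero entries, where $u,v\in V$ and $z\neq z'$ are in $Z$:
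$$P_{vu}=\delta q_{vu},\qquad P_{vv^k}=K^{-2},\qquad P_{vu^*}=\Big(1-\frac1K-\delta\sum_sq_{vs}\Big)I_{vu},$$
$$P_{v^kv^*}=1,\qquad P_{v^*z}=\frac1{|Z|},\qquad P_{zz'}=\frac1{|Z|-1}.$$
It is layered, with the copies, the displays and $Z$ on three new successive levels.

Apply Lemma 4, with $W$ the set of new vertices. Under $\nu_\xi$, all copies of $v$ have type $\xi_v$. They give this type to $v^*$ at rate at least $KM_{\min}$. All other conversions of $v^*$ have total rate at most $|V|M_{\max}$. Therefore
$$\nu_\xi(\text{the type of }v^*\text{ differs from }\xi_v)\le\frac{|V|M_{\max}}{KM_{\min}} .$$
The averaged view of $v$ is thus $p_v(\xi)+O(1/K)$, uniformly in $|Z|$.

Choose $K$ so large that $|\varphi_{\bar S}-\varphi_S|<\varepsilon/2$. For any $N\ge|V|(K+2)+2$, choose $|Z|$ to make the total number of vertices $N$. Then take $\delta$ small enough.

*Induction step.* Take the first gate of one of the circuits. Its inputs are the types of vertices $u,v,u',v'\in V$. Add three vertices $\hat u,\hat v,o$, which watch $u',v',o$ respectively. Add the arcs $u\to\hat u$, $v\to\hat v$ and $\hat v\to o$ with rate $1$, and the arc $\hat u\to o$ with rate $\lambda$. Multiply the old rates by $\delta$. In the circuit, delete the gate and use $\xi_o$ in place of its output.

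The new system is layered and has one gate fewer. Under $\nu_\xi$, the vertices $\hat u$ and $\hat v$ have types $\xi_u$ and $\xi_v$. They convert $o$ at rates $\lambda M(\xi_u,\xi_{u'})$ and $M(\xi_v,\xi_{v'})$. So $\xi_o$ has the law of the output of the gate (1), and the averaged system is exactly $S$.

Fix $\delta$ small using Lemma 4, and apply the induction hypothesis to the new system. In both parts of the induction, the arcs ending at old vertices are only rescaled. So no arc enters $V$ from outside. ∎

### A.2 Proof of Lemma 3

In this proof, "signal" means signal with constants. This class is closed under substitution and, by compactness, under limits.

*Coins.* A gate with senders $1$ and $0$, watching $s$ and $s'$, has response
$$\frac{\lambda F(s)}{\lambda F(s)+G(s')}.\tag{8}$$
Taking $s=s'=0$ and varying $\lambda$ shows that every constant in $[0,1]$ is a signal.

*Amplification.* Let $0<\theta_0<\theta_1<1$ and $0<\varepsilon<1$. We claim that there are $L$ and $y$ with
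$$T^L_{\theta_0}(y)\le\varepsilon,\qquad T^L_{\theta_1}(y)\ge1-\varepsilon .$$
Since $1-T_\theta(y)=T_{1-\theta}(1-y)$, we may assume that $\theta_1>1/2$.

Put $\alpha_0=\max(1,2\theta_0)$, and choose $\alpha_1\in(\alpha_0,2\theta_1)$. Then $T_{\theta_0}(y)\le\alpha_0y$ for all $y$. There is $y_1\in(0,1)$ such that $T_{\theta_1}(y)\ge\alpha_1y$ on $[0,y_1]$, and there is $L_1$ with $T^{L_1}_{\theta_1}(y_1)\ge1-\varepsilon$.

Take $y=\varepsilon\alpha_0^{-L}$. The first inequality is then immediate. For large $L$,
$$T_{\theta_1}^{L-L_1}(y)\ge\min(y_1,\alpha_1^{L-L_1}y)=y_1,$$
which gives the second.

For any duel, $\theta(\xi)$ takes finitely many values. By the claim and the monotonicity of (2), $\mathbf 1[\theta(\xi)>\tau]$ is a signal whenever $\tau$ is not one of those values.

*Thresholds.* Consider the duel in which the first sender watches a bit $s$ and the second watches a constant $k\in\{0,1\}$. For given $s$, its value $\theta_s$ satisfies
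$$2\theta_s=\frac{\lambda F(s)}{\lambda F(s)+G(k)}+\frac{F(k)}{\lambda G(s)+F(k)}=1+\lambda\Big(\frac{F(s)}{G(k)}-\frac{G(s)}{F(k)}\Big)+O(\lambda^2).$$
The coefficient of $\lambda$ is independent of $s$ only if $(a-b)F(k)=(c-d)G(k)$.

Suppose this held for both values of $k$. Subtracting the two equations gives $(a-b)^2=(c-d)^2\ne0$. The equation for $k=1$ then gives $a=c$, a contradiction. So the values for $s=0$ and $s=1$ differ for some $k$ and $\lambda$.

Now draw $s$ with probability $p(\xi)$, where $p$ is any signal. Then $\theta(\xi)$ is a nonconstant affine function of $p(\xi)$. Let $\tau$ not be a value of $p$. If the slope is positive, amplification gives the signal $\mathbf 1[p>\tau]$. If it is negative, amplification gives $\mathbf 1[p<\tau]$ for every signal $p$. This includes NOT, so we again obtain $\mathbf 1[p>\tau]$.

*Boolean functions.* A gate with senders $\xi_1,\xi_2$ has response $0$ at $(0,0)$, response $1$ at $(1,1)$, and an intermediate response otherwise. Thresholds near $0$ and near $1$ give OR and AND. Hence every nondecreasing Boolean function is a signal.

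If (M) fails, then $a<b$ or $c>d$. So (8) is strictly decreasing in $s$ or in $s'$, and a threshold gives NOT. Every Boolean function is then a signal.

*General values.* Let $0=p_0<p_1<\dots<p_k$ consist of $0$ and the positive values of $p$. Take independent coins $c_j$ that equal $1$ with probability $(p_j-p_{j-1})/(1-p_{j-1})$. The bit
$$\bigvee_{j=1}^k\big(c_j\wedge\mathbf 1[p(\xi)\ge p_j]\big)$$
equals $0$ with probability $1-p(\xi)$, by a telescoping product. The indicators are signals if $p$ is nondecreasing or if (M) fails. This proves the lemma. ∎
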